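# Polynomial-time versus exhaustive $\ell_0$ penalized least squares: the threshold is the logarithm of the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong the signal must be for a polynomial-time algorithm to select a linear model as reliably as exhaustive minimization of the generalized information criterion (GIC). The experimental matrix has full column rank and is otherwise arbitrary, as is the true model. Let $\lambda$ and $\kappa$ be the smallest eigenvalue and the condition number of the Gram matrix. We introduce a two-step algorithm, screening–correction (SC). Its selection error is at most $1+\alpha$ times that of exhaustive GIC with the same penalty, as soon as $\lambda\theta_{\min}^2$ exceeds a constant multiple of $\sigma^2\log(2\kappa\alpha^{-1}\log p)$. If $\kappa=o(\log p/\log\log p)$ and the penalty is of order $\sigma^2\log p$, no beta-min condition is needed. Conversely, let $(\log p)^{C}\le\kappa\le p$. With $\lambda\theta_{\min}^2$ a small multiple of $\sigma^2\log\kappa$, every polynomial-time selector fails on problems that exhaustive GIC solves, unless 3-SAT with $m$ clauses can be decided in randomized time $\exp(\sqrt m\,\mathrm{polylog}\,m)$.

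## 1. Introduction

Exhaustive $\ell_0$ penalized *least squares* (LS) is the usual benchmark for linear model selection. Its consistency is governed by the distances from the true model to competitors of similar size, and it needs no eigenvalue conditions (Shen et al., 2012; Guo et al., 2020). Many feasible procedures imitate it, among them concave penalization, multistage convex relaxation and splicing (C.-H. Zhang, 2010; T. Zhang, 2013; Zhu et al., 2020). Their guarantees require the squared smallest coefficient, multiplied by a power of a sparse or restricted eigenvalue, to exceed a large multiple of $\sigma^2\log p$. Even for well-conditioned designs, this leaves a range of signals in which only exhaustive search is known to succeed.

Sharp constants have been reached in polynomial time under additional structure. One line of work treats independent Gaussian predictors (Roy et al., 2025; see also Ndaoud and Tsybakov, 2020). Another treats randomly placed signals and a sparse or sparsifiable Gram matrix (Ji and Jin, 2012; Jin et al., 2014; Ke et al., 2014). In the opposite direction, some loss is unavoidable for ill-conditioned designs (Zhang et al., 2014; Foster et al., 2015; Gao and Aragam, 2025; Lin et al., 2026). These hardness results do not locate the signal strength at which the loss disappears.

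For the traditional setting $n\ge p$, Pokarowski and Mielniczuk (2013) compared the two kinds of procedure directly. They showed that the greedy GIC of Zheng and Loh (1995), which orders predictors by their $t$ statistics, has a selection error no larger than that of exhaustive GIC on a logarithmic scale. Their comparison assumes that the noncentrality of the squared $t$ statistic of every true predictor in the full model is much larger than $\log p$. The ordering is then almost never wrong. We ask how far such a comparison extends when the full fit misclassifies many predictors.

Our first result is that the full fit only has to classify each predictor correctly with probability $1-(\kappa\log p)^{-C}$. Under the corresponding beta-min condition, in which $\log(\kappa\log p)$ replaces $\log p$, a polynomial-time algorithm has the error probability of exhaustive GIC up to a factor arbitrarily close to one (Theorem 1). The bound is nonasymptotic. It holds for each design and each coefficient vector separately, with no sparsity or randomness assumption on either. For $\kappa=o(\log p/\log\log p)$ the beta-min condition can be dropped (Corollary 1).

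Our second result is that the order $\log\kappa$ is necessary under a worst-case assumption on 3-SAT (Theorem 2). Together, the two theorems identify the computational threshold up to a constant factor.

Several ingredients have earlier sources. Working with small connected sets in a thresholded matrix is the idea of graphlet screening (Jin et al., 2014). We apply it to the errors of a preliminary fit instead of the signals, and bound their clusters as Kovalev and Pryadko (2013) and Gottesman (2014) do for codes. The main new difficulty is that the entries removed by thresholding may form a matrix of large norm, which cannot be neglected. The preliminary fit resembles the noisy advice used for approximation algorithms by Cohen-Addad et al. (2024) and Ghoshal et al. (2024). Our lower bound simulates such advice, in the spirit of the hardness results of the latter paper.

Section 2 describes the algorithm, and Section 3 studies the errors of its first step. Section 4 contains the main results, and Section 5 gives concluding remarks. All proofs are in the Appendix.

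## 2. Selection algorithm

We first write LS fits in coordinates centered at a given model. We then define a convex set of approximate corrections to that model and state the algorithm.

### 2.1 Linear regression model parametrizations

Let
$$y=X\theta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X$ is a fixed $n\times p$ matrix of rank $p\ge3$. Put $F=\{1,\dots,p\}$, $T=\operatorname{supp}\theta^*$ and $\theta_{\min}=\min_{j\in T}|\theta_j^*|$. We assume $T\ne F$. Let $\Sigma=X^TX$, $\lambda=\lambda_{\min}(\Sigma)$ and $\kappa=\lambda_{\max}(\Sigma)/\lambda$.

For $J\subseteq F$, let $H_J$ be the projection onto the span of the columns in $J$, and let $\hat\theta^J$ be the LS estimator in model $J$. Define
$$R_J=\|(I-H_J)y\|^2,\qquad \mathrm{GIC}(J)=R_J+r|J|,\qquad \hat T_E=\operatorname*{argmin}_{J\subseteq F}\mathrm{GIC}(J).$$

The Euclidean and operator norms are denoted by $\|\cdot\|$, the other vector norms by $|\cdot|_1$ and $|\cdot|_\infty$, and symmetric difference by $\triangle$. Subvectors are extended by zeros when necessary. The variance is known. Dividing $y$ by $\sigma$ and $X$ by $\sqrt\lambda$, we take $\sigma=\lambda=1$ in the description and analysis of the algorithm.

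Fix a model $S$. For $\theta\in\mathbb R^p$ let $g=X^T(y-X\theta)$, and define the *input* $x$ and the *output* $u$ of $\theta$ by
$$(x_j,u_j)=(g_j,-\theta_j)\ \text{ for } j\in S,\qquad (x_j,u_j)=(\theta_j,g_j)\ \text{ for } j\notin S.$$
Solving for $u$ gives $u=b-Mx$, where, with $O=F\setminus S$,
$$b=\begin{pmatrix}-\hat\theta^S_S\\ X_O^T(I-H_S)y\end{pmatrix},\qquad
M=\begin{pmatrix}-\Sigma_{SS}^{-1}&-\Sigma_{SS}^{-1}\Sigma_{SO}\\ -\Sigma_{OS}\Sigma_{SS}^{-1}&\Sigma_{OO}-\Sigma_{OS}\Sigma_{SS}^{-1}\Sigma_{SO}\end{pmatrix}.\tag{1}$$
Up to signs, this is the classical sweep of $\Sigma$ on $S$ (Goodnight, 1979).

**Proposition 1.**

*(i) $\|M\|\le2\kappa$, and $\|M_{WW}^{-1}\|\le\kappa$ for every $W\subseteq F$.*

*(ii) The input $x^W$ of $\hat\theta^{S\triangle W}$ vanishes outside $W$ and equals $M_{WW}^{-1}b_W$ on $W$. Moreover,*
$$R_{S\triangle W}-R_S=-b_W^TM_{WW}^{-1}b_W.$$

*(iii) Let $M'$ be the matrix (1) for the model $T$, and let $B=S\triangle T$. Then*
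$$M=M''-U(M'_{BB})^{-1}U^T.\tag{2}$$
*Here $M''$ is $M'$ with the rows and columns in $B$ set to zero. The matrix $U$ is $M'_{FB}$ with the block $M'_{BB}$ replaced by a diagonal matrix of signs $\Xi$.*

### 2.2 Local distributions

Let $A\ge1$ and $\alpha\in[1/p,1]$, and assume $1\le r\le A\log p$. The algorithm uses the quantities
$$L=\frac{c_0A\kappa\log p}{\alpha},\qquad a^2=c_0\log L,\qquad \omega=(A+7)\log p,\qquad \ell=\Big\lceil\frac{\omega}{\log L}\Big\rceil,$$
$$\eta=L^{-c_1},\qquad \gamma=3\ell\eta,\qquad \beta=L^{c_2}.$$
The absolute constants $c_0,c_1,c_2$ are fixed in the Appendix.

Let $G$ be the graph on $F$ in which $i\ne j$ are adjacent if $|M_{ij}|>\eta$. Its degrees are at most $4\kappa^2/\eta^2$. The *weak interactions* form the matrix
$$E=\big(M_{ij}\mathbf 1\{|M_{ij}|\le\eta\}\big).$$
We write $K^+$ for a set $K$ together with its neighbors in $G$. Only predictors in $F_0=\{j:|\hat\theta^F_j|\le L\}$ will be allowed to change their status.

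A *window* is a nonempty connected set $K$ with $|K|\le2\ell$. A *pattern* on $K$ is a set $V\subseteq K^+\cap F_0$ with $|V|\le\ell$. Let $\Pi$ be the polytope of families $\pi=(\pi_K)$ such that

- $\pi_K$ is a probability distribution on the patterns on the window $K$;
- if $K_0\subseteq K$ are windows, the image of $\pi_K$ under $V\mapsto V\cap K_0^+$ is $\pi_{K_0}$.

This is a Sherali–Adams (1990) relaxation restricted to connected sets. Let $w_j(\pi)$ be the probability under $\pi_{\{j\}}$ that the pattern contains $j$.

For $f\in\mathbb R^p$ and connected $C\subseteq F_0$ with $|C|\le\ell$, put
$$\phi_f(C)=-f_C^TM_{CC}^{-1}f_C+r(|C\setminus S|-|C\cap S|),\qquad \Phi_f(\pi)=\sum_C\pi_C(C)\,\phi_f(C).$$
Here $\pi_C(C)$ is the mass of the single pattern $C$.

Finally, for $W\subseteq F$ and $w\in[0,1]^p$ define
$$\Psi_W(w)=\max_\Gamma\Big\{\sum_jw_j\min\big((E\Gamma E)_{jj},1\big)-\gamma\operatorname{tr}\Gamma\Big\}.\tag{3}$$
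The maximum is over positive semidefinite matrices $\Gamma$ that vanish outside $W\times W$ and have diagonal entries at most one. The function $\Psi_W$ is convex, and evaluating it is a semidefinite program.

### 2.3 Implementation of the screening–correction scheme

- **Screening.** Fit the full model and put $S=\{j:|\hat\theta_j^F|>a/2\}$. Compute $M,b,G,E$ for this $S$.
- **Correction.** Start from $W=\emptyset$ and repeat the following steps $\lfloor\log_2p\rfloor+1$ times.
  1. Let $x$ be $x^W$ with its entries truncated to $[-2L,2L]$. Let $f$ be $b-Ex$ with its entries truncated to $[-L^3,L^3]$.
  2. Find $\pi\in\Pi$ minimizing $\Phi_f(\pi)+\beta\Psi_W(w(\pi))$ up to an additive error $\eta$.
  3. Replace $W$ by $\{j:w_j(\pi)>1/2\}$.

The selected model is $\hat T_{SC}=S\triangle W$.

The term $\Phi_f$ approximates the change in GIC when the weak interactions are frozen at their current values. Wrong corrections could reinforce one another through these interactions. The term $\Psi_W$ prevents this by penalizing new corrections that are sensitive to the current ones.

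## 3. Geometry of screening errors

Let $B=S\triangle T$ be the set of screening errors. Let $x^*=x^B$ and $u^*=b-Mx^*$ be the input and the output of $\hat\theta^T$. The set $B$ may be large. We show that strong interactions join its points only into small clusters, and that weak interactions with $B$ are small in a suitable norm.

### 3.1 A norm for weak interactions

The operator norm of $E_{FB}$ need not be small, since a single column of $E$ may have norm of order one. For a matrix $Q$ with rows indexed by $F$ and columns indexed by $B$, we use instead
$$\|Q\|_*=\sup_{u,x\ne0}\frac{|u^TQx|}{\|u\|\,\|x\|+|u|_1|x|_\infty}.$$
Write $\|Q\|_{\rm row}$ for the largest $\ell_1$ norm of a row. A *sign vector* is a vector with entries in $\{0,\pm1\}$.

**Proposition 2.**

*(i) $\|Q\|_*\le\min(\|Q\|,\|Q\|_{\rm row})$. For square $\Theta$, $\|Q\Theta\|_*\le\|Q\|_*\max(\|\Theta\|,\|\Theta\|_{\rm row})$.*

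*(ii) Every row of $Q$ has Euclidean norm at most $2\|Q\|_*$. For every $u$,*
$$\sum_{j\in B}\min\big((Q^Tu)_j^2,1\big)\le\|Q\|_*^2\|u\|^2+2\|Q\|_*|u|_1.$$

*(iii) Restricting the supremum to sign vectors changes it by a factor of at most $1+\log p$. If $Q_{BB}$ is symmetric, then $\|Q_{BB}\|\le2(1+\log p)\|Q\|_*$.*

### 3.2 Thin sets

We call $B$ *thin* in a graph if every connected set with at most $2\ell$ points outside $B$ has at most $\ell$ points in $B$.

**Proposition 3.** *If $\theta_{\min}\ge a$, then with probability at least $1-7p^{-A-6}$ the following hold.*

*(G1) $B\subseteq F_0$, $|x^*|_\infty\le2L$, and $|u_j^*|\le2L$ for $j\in F_0$.*

*(G2) $B$ is thin in $G$.*

*(G3) $\|E_{FB}\|_*\le\gamma$.*

Both $G$ and $E$ depend on $B$. We therefore prove these properties first for the deterministic matrix $M'$, and then transfer them by (2).

## 4. Error bounds

### 4.1 Error bounds for SC

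Define the local margin of the true model by
$$\varphi=\min\{\mathrm{GIC}(J)-\mathrm{GIC}(T):1\le|J\triangle T|\le2\ell\}.$$
Exhaustive GIC errs whenever $\varphi<0$. The next two propositions show that a very small positive margin is unlikely, and that SC succeeds when the margin is larger.

**Proposition 4.** *We have $P(\varphi<0)\ge p^{-A-1}$. There is an absolute constant $c$ such that, for $\mu=L^{-c}$,*
$$P(\varphi\le\mu)\le(1+\alpha/2)P(\varphi<0).$$

**Proposition 5.** *Assume (G1)–(G3) and $\varphi>\mu$. Then every correction step reduces $|W\triangle B|$ to at most half its previous value. Consequently $\hat T_{SC}=T$.*

We state the main result in the original scale.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $A\ge1$, $\alpha\in[1/p,1]$ and $\sigma^2\le r\le A\sigma^2\log p$. If*
$$\lambda\theta_{\min}^2\ \ge\ c_0\sigma^2\log\Big(\frac{c_0A\kappa\log p}{\alpha}\Big),\tag{4}$$
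*then*
$$P(\hat T_{SC}\ne T)\le(1+\alpha)\,P(\hat T_E\ne T).\tag{5}$$
*The SC algorithm is deterministic. On every input it uses a number of arithmetic operations polynomial in $n$, $p^A$ and $\log(2\kappa)$.*

The algorithm does not use $|T|$ or $\theta_{\min}$. Both sides of (5) refer to the same design, coefficients, noise level and penalty. Thus, under (4), every upper bound on the error of exhaustive GIC carries over to SC up to the factor $1+\alpha$.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Let $p\ge p_0(A)$, $\sigma^2\log p\le r\le A\sigma^2\log p$ and $\kappa\le c\log p/\log\log p$. Then (5) holds with $\alpha=1/\log p$ for every $\theta^*$ with $T\neq F$.*

In particular, on designs with bounded condition number and for these penalties, SC is selection consistent whenever exhaustive GIC is.

### 4.2 Error bounds for polynomial-time selectors

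The lower bound rests on the following hypothesis.

**(H)** No randomized algorithm decides 3-SAT with $m$ clauses in time $\exp(\sqrt m\,(\log m)^{O(1)})$.

We do not use the exponential time hypothesis, which recent manuscripts claim to refute. Hypothesis (H) follows from the randomized form of the weaker satisfiability hypothesis of Stearns and Hunt (1990), which excludes time $2^{m^{1-\epsilon}}$; see Brunner et al. (2026).

A *polynomial-time selector* is a randomized algorithm that runs in time polynomial in $n$ and $p$, with access to the digits of $X$, $y$, $\sigma$ and $r$.

**Theorem 2.** *Assume (H). There are absolute constants $c,C>0$ with the following property. Let $\sigma=1$ and $3\log p\le r\le A\log p$ for a fixed $A$. Let $(\bar\kappa_p)$ be a nondecreasing sequence of integers, computable in time polynomial in $p$, such that for large $p$*
$$(\log p)^C\le\bar\kappa_p\le p,\qquad \bar\kappa_{p+1}\le2\bar\kappa_p.$$
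*For every polynomial-time selector $\tilde T$ there is a sequence of problems $(X,\theta^*)$, with $p\to\infty$, $p\le n\le2p$ and columns of unit norm, such that*
$$\kappa\le\bar\kappa_p,\qquad \lambda\theta_{\min}^2\ge c\log\bar\kappa_p,\qquad P(\hat T_E\ne T)\to0,\qquad P(\tilde T\ne T)\to1.$$

Consider penalties $3\sigma^2\log p\le r\le A\sigma^2\log p$ with $A$ fixed. Under (H), the signal needed to match exhaustive GIC in polynomial time, on all designs with condition number at most $\kappa$, is as follows.

| Condition number | Necessary and sufficient order of $\lambda\theta_{\min}^2/\sigma^2$ |
|---|---|
| $\kappa\le c\log p/\log\log p$ | no condition |
| $(\log p)^C\le\kappa\le p$ | $\log\kappa$ |
| $\kappa\ge p$ | $\log p$ |

In the last row, necessity is Theorem 2 with $\bar\kappa_p=p$. Sufficiency holds already for screening with $a^2=8(A+3)\log p$, which errs with probability at most $2pe^{-a^2/8}\le p^{-A-1}\le P(\hat T_E\ne T)$.

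## 5. Concluding remarks

For designs of full rank, the signal that a polynomial-time selector needs in order to match exhaustive search is governed by the logarithm of the condition number. Above this level, computational efficiency costs almost nothing in error probability. At a small multiple of this level, under (H), it can change the error probability from nearly zero to nearly one.

The running time of SC is a polynomial of high degree, so the algorithm is not a practical proposal. The case $p>n$ is not covered, because the screening step fits the full model. For condition numbers between $c\log p/\log\log p$ and $(\log p)^C$, Theorem 1 gives the sufficient order $\log\log p$, and we have no matching lower bound.

## Appendix A.

In Sections A.1 and A.2, the notation $v\lesssim v'$ means $v\le L^cv'$ for an absolute exponent $c$. We take $c_0\ge100$. Then $L\ge12\omega$, and each of $\kappa$, $\ell$, $r$, $a$, $3/\alpha$ and $1+\log p$ is at most $L$.

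The auxiliary powers of $L$ are chosen in the order $\mu,\tau,\beta,\eta,\eta'$, and $c_0$ is chosen last. The exponents hidden in $\lesssim$ never depend on $\eta$, $\eta'$ or $c_0$. We put $\delta=pe^{-\omega}=p^{-A-6}$.

### A.1 Proofs for Sections 2 and 3.

**Proof of Proposition 1.** (i) Each block in (1) has norm at most $\kappa$, so $\|M\|\le2\kappa$. Let $D$ be diagonal, with entries $-1$ on $S$ and $1$ on $O$. The off-diagonal blocks cancel in $x^TDMx$. Since $\Sigma_{SS}^{-1}\succeq I/\kappa$ and the Schur complement is at least $I$, we get $x^TDMx\ge\|x\|^2/\kappa$. For $x$ supported on $W$ this gives $\|M_{WW}x_W\|\ge\|x\|/\kappa$.

(ii) The LS fit in $J=S\triangle W$ is characterized by $\theta_{F\setminus J}=0$ and $g_J=0$. These conditions say that $x_{F\setminus W}=0$ and $u_W=0$, which gives the formula for $x^W$. Let $g^J$ and $g^S$ be the vectors $g$ of the two fits. Since $X^Ty=g^J+\Sigma\hat\theta^J=g^S+\Sigma\hat\theta^S$,
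$$R_S-R_J=y^TX(\hat\theta^J-\hat\theta^S)=(g^S)^T\hat\theta^J-(g^J)^T\hat\theta^S=b^Tx^W.$$

(iii) The matrices do not depend on $y$, so take $y=0$. Let $x',u'$ be the input and output relative to $T$, so that $u'=-M'x'$. They agree with $x,u$ outside $B$. On $B$ we have $x_B=\Xi u'_B$ and $u_B=-\Xi x'_B$, where $\Xi$ equals $1$ on $S\setminus T$ and $-1$ on $T\setminus S$. Hence $x'_B=-(M'_{BB})^{-1}U^Tx$ and $u=-M''x-Ux'_B$. ∎

**Proof of Proposition 2.** Part (i) follows from the definition. For the first claim of (ii), take $u$ to be a coordinate vector and $x$ the corresponding row.

For the second claim, let $x$ be $Q^Tu$ with its entries truncated to $[-1,1]$. The sum to be bounded is $\|x\|^2$, and
$$\|x\|^2\le u^TQx\le\|Q\|_*\big(\|u\|\,\|x\|+|u|_1\big)\le\tfrac12\|x\|^2+\tfrac12\|Q\|_*^2\|u\|^2+\|Q\|_*|u|_1.$$

For (iii), write $u=\sum_kt_ku^{(k)}$, where $t_k\ge0$ and $u^{(k)}$ carries the signs of the $k$ entries of $u$ largest in absolute value. Then $\sum t_k=|u|_\infty$ and $\sum t_k|u^{(k)}|_1=|u|_1$. Summation by parts and the Schwarz inequality give
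$$\sum_kt_k\|u^{(k)}\|\le\|u\|\Big(\sum_{k\le p}(\sqrt k-\sqrt{k-1})^2\Big)^{1/2}\le\|u\|\sqrt{1+\log p}.$$
Decomposing both $u$ and $x$ proves the first claim.

If $u,x$ are sign vectors on $B$, symmetry lets us assume $|u|_1\le|x|_1$. Then $|u^TQ_{BB}x|\le2\|Q\|_*\|u\|\,\|x\|$, and the same decomposition proves the second claim. ∎

**Proof of Proposition 3.** *Step 1: property (G1).* Consider the variables $\hat\theta_j^F-\theta_j^*$ for $j\in F$, $\hat\theta_j^T-\theta_j^*$ for $j\in T$, and $X_j^T(I-H_T)y$ for $j\notin T$. These $2p$ variables are centered normal with variances at most $\kappa\le L$. With probability at least $1-4\delta$, all of them are at most $L/2$ in absolute value.

On this event $B\subseteq F_0$, and $|\hat\theta_j^T|\le2L$ for $j\in T\cap F_0$. Each of $x_j^*$ and $u_j^*$ equals $\pm\hat\theta_j^T$ or $X_j^T(I-H_T)y$. Since $x^*$ is supported on $B$, (G1) follows.

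*Step 2: inclusion probabilities.* If $J\subseteq B$, then $\varsigma^T(\hat\theta^F-\theta^*)_J\ge a|J|/2$ for some $\varsigma\in\{\pm1\}^J$. For fixed $\varsigma$, the left side is centered normal with variance at most $|J|$. Therefore
$$P(J\subseteq B)\le q^{|J|},\qquad q=2e^{-a^2/8}=2L^{-c_0/8}.\tag{6}$$
For fixed weights $z_j\in[0,1]$, expanding the product $\prod_j(1+(e^{z_j}-1)\mathbf 1\{j\in B\})$ and using (6) gives
$$P\Big(\sum_{j\in B}z_j\ge t\Big)\le\exp\Big(2q\sum_{j\in F}z_j-t\Big).\tag{7}$$

Define $G'$ and $E'$ from $M'$ in the same way as $G$ and $E$ from $M$, but with a threshold $\eta'$. These objects are deterministic. Put $D'=4\kappa^2/\eta'^2$. This bounds the degrees in $G'$. Also $\|E'\|\le2\kappa+4\kappa^2/\eta'\le2D'$, because $M'-E'$ is symmetric and its rows have $\ell_1$ norm at most $4\kappa^2/\eta'$. We choose $c_0$ so large that
$$(2eD')^3q\le1/L,\qquad 32qD'^2\le\eta'^2.$$

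*Step 3: $B$ is thin in $G'$.* Suppose it is not. Deleting leaves from a spanning tree of a violating set gives a connected set of size at most $3\ell+1$ with exactly $\ell+1$ points in $B$. There are at most $p(eD')^k$ connected sets of size $k$. By (6), the probability of this event is at most
$$\sum_{k\le3\ell+1}p(2eD')^kq^{\ell+1}\le pL^{-\ell}\le\delta.$$
If $B$ is thin in $G'$, each row of $(M'-E')_{FB}$ has at most $\ell$ nonzero entries, and each column has norm at most $2\kappa$. The Schwarz inequality bounds the norm of this matrix by $2\kappa\sqrt\ell$. Hence
$$\|E'_{FB}\|\lesssim1.\tag{8}$$

*Step 4: the norm $\|E'_{FB}\|_*$.* Apply (7) with $z_j=(E'_{ij}/\eta')^2$. With probability at least $1-\delta$,
$$\sum_{j\in B}E_{ij}'^2\le2\omega\eta'^2\quad\text{for all } i.\tag{9}$$
We next use Maurey's empirical method (Pisier, 1981), which Rudelson and Vershynin (2008) applied to subsampled matrices.

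For each integer $m$ with $1/\eta'<m\le p$, let $k=\lceil\eta'm\rceil$. Let $\mathcal U_m$ consist of the vectors $\tilde u=(m/k)\sum_{l\le k}\pm e_{i_l}$ with $\|\tilde u\|^2\le4m/\eta'$, where the $e_i$ are coordinate vectors. Then $|\mathcal U_m|\le(2p)^k\le e^{2\omega\eta'm}$. For each such vector, $2q\|E'\tilde u\|^2\le\eta'm$. By (7) and a union bound, with probability at least $1-\delta$,
$$\sum_{j\in B}\min\big((E'\tilde u)_j^2,1\big)\le4\omega\eta'm\quad\text{for all such } m \text{ and all }\tilde u\in\mathcal U_m.\tag{10}$$

Assume (8)–(10). Let $u$ be a sign vector with $m$ nonzero entries, and put $v=(E'u)_B$. We claim that
$$\sum_{j\in B}\min(v_j^2,1)\le16\omega\eta'm.\tag{11}$$
If $m\le1/\eta'$, then (9) gives $\|v\|^2\le2\omega\eta'^2m^2$, which suffices.

Otherwise, draw $i_1,\dots,i_k$ independently and uniformly from the support of $u$, and put $\tilde u=(m/k)\sum_lu_{i_l}e_{i_l}$. This vector has mean $u$. By (9),
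$$\mathbb E\|(E'(\tilde u-u))_B\|^2\le2\omega\eta'm,\qquad \mathbb E\|\tilde u\|^2\le m+m^2/k\le2m/\eta'.$$
Some realization is within twice both bounds. It belongs to $\mathcal U_m$, so (10) gives (11).

Now let $x$ be a sign vector on $B$. By (11), at most $16\omega\eta'm$ entries of $v$ exceed one in absolute value. Treating these entries separately gives
$$|v^Tx|\le\sqrt{16\omega\eta'm}\,\big(\|x\|+\|v\|\big).$$
By (8), $\|v\|\lesssim\sqrt m$. Proposition 2(iii) now yields
$$\|E'_{FB}\|_*\lesssim\sqrt{\eta'},\qquad \|E'_{BB}\|\lesssim\sqrt{\eta'}.\tag{12}$$

*Step 5: transfer to $M$.* In this step, a cluster is a component of $B$ in $G'$. Clusters have at most $\ell$ points, and $(M'-E')_{BB}$ is block diagonal along them. By (12) and Proposition 1(i), for small $\eta'$ this matrix has an inverse $\Theta$ with
$$\|\Theta\|\le2\kappa,\qquad \|\Theta\|_{\rm row}\le2\kappa\sqrt\ell,\qquad \|(M'_{BB})^{-1}-\Theta\|\lesssim\sqrt{\eta'}.$$
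Write $U=U_0+U_1$, where $U_1$ is $E'_{FB}$ with the rows in $B$ set to zero. Row $i$ of $U_0$ is supported on $i$ and its $G'$-neighbors. We have $\|U\|\lesssim1$ and $\|U_1\|_*\lesssim\sqrt{\eta'}$, so the rows of $U_1$ have norms $\lesssim\sqrt{\eta'}$.

Say that a cluster *touches* $i$ if it contains $i$ or a $G'$-neighbor of $i$. Suppose that $i\ne j$ are not adjacent in $G'$ and that no cluster touches both. Then $(U_0\Theta U_0^T)_{ij}=0$, and (2) gives $|M_{ij}|\lesssim\sqrt{\eta'}$. For small $\eta'$, the pair is therefore not an edge of $G$.

It follows that a $G$-connected set becomes $G'$-connected when we add all clusters touching its points. This adds no points outside $B$, so (G2) follows from Step 3.

Finally, (2) gives $M_{FB}=M_0+M_1$, where
$$M_0=-U_0\Theta\Xi,\qquad M_1=-U_1\Theta\Xi-U\big((M'_{BB})^{-1}-\Theta\big)\Xi.$$
By Proposition 2(i), $\|M_1\|_*\lesssim\sqrt{\eta'}$. Choose $\eta'$ so that $\|M_1\|_*\le\eta/2$. All entries of $M_1$ are then at most $\eta$ in absolute value.

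Row $i$ of $M_0$ is supported on the clusters touching $i$. By thinness, these contain at most $\ell$ points in total. Where $M_0$ vanishes, $E_{FB}$ equals $M_1$. Elsewhere the two differ by at most $2\eta$. Thus $\|E_{FB}-M_1\|_{\rm row}\le2\ell\eta$, which gives (G3). The excluded events have total probability at most $7\delta$. ∎

### A.2 Proofs for Section 4.1.

**Proof of Proposition 4.** For $j\notin T$, the variable $R_T-R_{T\cup\{j\}}$ has the $\chi_1^2$ distribution. The Mills ratio bound gives
$$P(\varphi<0)\ge\frac r{1+r}\,e^{-r/2}\Big(\frac{\pi r}2\Big)^{-1/2}\ge\frac{e^{-r}}3\ge p^{-A-1}.$$

The second claim is a relative anticoncentration bound, in the spirit of the bound of Nazarov (2003) for linear functions. Regard
$$\varphi_J=\mathrm{GIC}(J)-\mathrm{GIC}(T)=y^TQ_Jy+r(|J|-|T|),\qquad Q_J=H_T-H_J,$$
as a function of $\varepsilon$. These polynomials and their pairwise differences are nonconstant. So almost surely the minimum defining $\varphi$ is attained at a unique $J^*$, and $\varphi$ has no atoms. Take $\mu\le1/2$.

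*A lower bound on the gradient.* We have $\nabla\varphi_J=2X(\hat\theta^T-\hat\theta^J)$. Suppose that $0<\varphi\le\mu$.

If some $j$ lies in $T\setminus J^*$, then $\|\nabla\varphi_{J^*}\|\ge2|\hat\theta_j^T|$. Moreover, $\varphi>0$ implies $r<R_{T\setminus\{j\}}-R_T\le\kappa(\hat\theta^T_j)^2$. If instead $J^*\supset T$, then $\|\nabla\varphi_{J^*}\|^2=4(R_T-R_{J^*})\ge4(r-\mu)$. In both cases
$$\|\nabla\varphi_{J^*}\|^2\ge2/\kappa.\tag{13}$$

*Upper bounds.* Each $Q_J$ has norm at most one and rank at most $2\ell$. Let $Z$ be the maximum, over the competing models $J$, of the squared norm of the projection of $\varepsilon$ onto the range of $Q_J$. With $v=Q_JX\theta^*=(I-H_J)X\theta^*$,
$$\varphi_J=\|v\|^2+2\varepsilon^Tv+\varepsilon^TQ_J\varepsilon+r(|J|-|T|)\ge\tfrac12\|v\|^2-3Z-2\ell r.$$
Let $\mathcal L=\sum_i\partial_i^2-\varepsilon^T\nabla$. We have $\nabla\varphi_J=2(v+Q_J\varepsilon)$ and $\mathcal L\varphi_J=2\operatorname{tr}Q_J-\varepsilon^T\nabla\varphi_J$. Hence
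$$\|\nabla\varphi_J\|^2+|\mathcal L\varphi_J|\lesssim1+Z\qquad\text{on }\{\varphi_J\le1\}.\tag{14}$$

*Integration by parts.* Let $\psi$ be the continuous function that vanishes outside $[-1,\mu]$, equals one at zero, and is linear on $[-1,0]$ and on $[0,\mu]$. Put
$$\varphi_k=-k^{-1}\log\sum_Je^{-k\varphi_J}.$$
Differentiation gives $\nabla\varphi_k=\sum_Jt_J\nabla\varphi_J$ and $\mathcal L\varphi_k\le\sum_Jt_J\mathcal L\varphi_J$, where the probability weights $t_J$ are proportional to $e^{-k\varphi_J}$. Gaussian integration by parts gives
$$-\mathbb E\big[\psi'(\varphi_k)\|\nabla\varphi_k\|^2\big]=\mathbb E\big[\psi(\varphi_k)\mathcal L\varphi_k\big]\le\mathbb E\Big[\psi(\varphi_k)\sum_Jt_J\mathcal L\varphi_J\Big].$$
Let $k\to\infty$. By dominated convergence,
$$\frac1\mu\mathbb E\big[\|\nabla\varphi_{J^*}\|^2;\,0<\varphi\le\mu\big]\le\mathbb E\big[\|\nabla\varphi_{J^*}\|^2+|\mathcal L\varphi_{J^*}|;\,\varphi\le\mu\big].$$
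With (13) and (14), this gives $P(0<\varphi\le\mu)\lesssim\mu\,\mathbb E[1+Z;\,\varphi\le\mu]$.

We have $\mathbb Ee^{Z/4}\le(p+1)^{2\ell}2^\ell$. By Jensen's inequality and the first claim,
$$\mathbb E[Z\mid\varphi\le\mu]\le4\log\frac{\mathbb Ee^{Z/4}}{P(\varphi\le\mu)}\lesssim1.$$
For a sufficiently small power $\mu$ of $L$, we conclude that $P(0<\varphi\le\mu)\le(\alpha/3)P(\varphi\le\mu)$. Rearranging proves the claim. ∎

The proof of Proposition 5 uses two lemmas, in which (G1)–(G3) are assumed.

By (G1) and (G2), $B\cap K^+$ is a pattern on every window $K$. The point masses at these patterns define an element $\pi^B\in\Pi$, with $w(\pi^B)=\mathbf 1_B$.

A *cell* is a pair $(K,V)$, where $V$ is a pattern on the window $K$ and $(V\cup B)\cap K^+=K$. For a cell we have $K=V\cup(B\cap K)\subseteq F_0$, and no edge joins $K$ to $B\setminus K$. For a set $V$, let $\phi_f(V)$ be the sum of $\phi_f$ over its components.

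**Lemma 1.** *For every $\pi\in\Pi$, with sums taken over cells,*
$$\Phi_f(\pi)-\Phi_f(\pi^B)=\sum\pi_K(V)\big[\phi_f(V)-\phi_f(B\cap K)\big],$$
$$|w(\pi)-\mathbf 1_B|_1=\sum\pi_K(V)\,|V\triangle(B\cap K)|,$$
*and for every $Y\subseteq F$,*
$$\sum\pi_K(V)\,|K\cap Y|\le\sum_{j\in Y}w_j(\pi)+|B\cap Y|.$$

**Proof.** Let $V_0$ be a pattern on a window $K_0$, with $K_0\subseteq V_0\cup B$. We show by downward induction on $|K_0|$ that
$$\pi_{K_0}(V_0)=\sum\{\pi_K(V):(K,V)\text{ is a cell},\ K\supseteq K_0,\ V\cap K_0^+=V_0\}.\tag{15}$$
The set $K_1=(V_0\cup B)\cap K_0^+$ contains $K_0$, is connected, and has at most $\ell$ points outside $B$. By (G2) it is a window. Every cell in (15) has $K\supseteq K_1$.

If $K_1=K_0$, then $(K_0,V_0)$ is a cell. It is the only cell in the sum, since a larger connected $K$ would contain a point of $K_1\setminus K_0$. If $K_1\ne K_0$, consistency expresses $\pi_{K_0}(V_0)$ as the sum of $\pi_{K_1}(V_1)$ over patterns with $V_1\cap K_0^+=V_0$. The induction hypothesis applies to each term. This proves (15).

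Taking $K_0=V_0=C$, or $K_0=\{j\}$, in (15) gives three identities:

- $\pi_C(C)$ is the total mass of the cells in which $C$ is a component of $V$;
- $w_j(\pi)$ is the total mass of the cells with $j\in V$;
- for $j\in B$, the cells with $j\in K$ have total mass one.

For every cell, a component of $B$ either lies in $K$ or is disjoint from it. The three claims follow by exchanging the order of summation. ∎

Put $f^*=b-Ex^*=u^*+(M-E)x^*$. By (G1) and (G2), $|f_j^*|\le2L+4\kappa L\sqrt\ell\le L^3$ for $j\in F_0$.

**Lemma 2.** *Let $(K,V)$ be a cell, and let $J=T\triangle V\triangle(B\cap K)$. Then*
$$\big|\phi_{f^*}(V)-\phi_{f^*}(B\cap K)-\mathrm{GIC}(J)+\mathrm{GIC}(T)\big|\lesssim\gamma.$$

**Proof.** Let $B_0=B\cap K$, $B_1=B\setminus K$ and $W_1=V\cup B_1$, so that $J=S\triangle W_1$. Put $\rho=b-Mx^*_{B_1}=u^*+Mx^*_{B_0}$. Completing the square in Proposition 1(ii) gives
$$R_J=R^\circ-\rho_{W_1}^TM_{W_1W_1}^{-1}\rho_{W_1},$$
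where $R^\circ$ does not depend on $V$.

No edge joins $K$ to $B_1$, so $M_{KB_1}=E_{KB_1}$. By (G3) and Proposition 2(ii), this matrix has norm $\lesssim\gamma$. Since $u_B^*=0$, it follows that $\|\rho_{B_1}\|\lesssim\gamma$. Also, $\rho_K-f_K^*=E_{KB_0}x^*_{B_0}$ has norm $\lesssim\gamma$.

Compare $M_{W_1W_1}$ with the block diagonal matrix whose blocks are $M_{B_1B_1}$ and $M_{CC}$, for the components $C$ of $V$. The difference has norm $\lesssim\gamma$. Both inverses have norm at most $\kappa$, so they also differ by $\lesssim\gamma$. Therefore
$$\Big|R_J-R^\circ+\sum_Cf_C^{*T}M_{CC}^{-1}f_C^*\Big|\lesssim\gamma.$$
The same argument with $B_0$ in place of $V$ applies to $R_T$. Subtract the two estimates; the penalty terms agree exactly. ∎

**Proof of Proposition 5.** Consider one correction step, starting from $W\subseteq F_0$. Put $N=|W\triangle B|$ and $Z=W\setminus B$.

*The error of $x$.* The vector $d=x^W-x^*$ satisfies $(Md)_W=u_W^*$ and equals $-x^*$ outside $W$. Hence
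$$M_{WW}d_W=u_W^*+M_{W,B\setminus W}\,x^*_{B\setminus W}.$$
The vector $u_W^*$ is supported on $Z$, so (G1) gives $\|d\|\lesssim\sqrt N$. Truncation does not increase the distance to $x^*$. Thus
$$\|x-x^*\|\lesssim\sqrt N,\qquad |x-x^*|_\infty\le4L.\tag{16}$$

*Growth of the objective.* Let $Y=\{j:|(E(x-x^*))_j|>\tau\}$. Then $|f_j-f_j^*|\le\tau$ on $F_0\setminus Y$, and $|f_j-f_j^*|\le2L^3$ on $F_0$.

Consider a cell with $V\ne B\cap K$. The model $J$ in Lemma 2 satisfies $1\le|J\triangle T|\le2\ell$, so $\mathrm{GIC}(J)-\mathrm{GIC}(T)>\mu$. Choose $\tau$ to be a small enough power of $L$, and require $\gamma\le\tau$. If $K\cap Y=\emptyset$, Lemma 2 then gives $\phi_f(V)-\phi_f(B\cap K)\ge\mu/2$. If $K$ meets $Y$, replacing $f^*$ by $f$ changes this difference by $\lesssim1$. So there is a power $\beta_0\lesssim1$ of $L$ such that every cell satisfies
$$\phi_f(V)-\phi_f(B\cap K)\ge\frac\mu{4\ell}|V\triangle(B\cap K)|-\beta_0|K\cap Y|.$$
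Let $\pi$ be the computed solution and $w=w(\pi)$. Lemma 1 gives
$$\frac\mu{4\ell}|w-\mathbf 1_B|_1\le\Phi_f(\pi)-\Phi_f(\pi^B)+\beta_0\Big(\sum_{j\in Y}w_j+|B\cap Y|\Big).\tag{17}$$

*The set $Y$.* We have $x-x^*=(x-x^*)_B+x_Z$. Hence $Y\subseteq Y_1\cup Y_2$, where $Y_1$ and $Y_2$ are the sets on which $E(x-x^*)_B$ and $Ex_Z$, respectively, exceed $\tau/2$ in absolute value.

Apply (G3) with the sign vector of $E(x-x^*)_B$ on $Y_1$:
$$\frac\tau2|Y_1|\le\gamma\big(\sqrt{|Y_1|}\,\|x-x^*\|+4L|Y_1|\big).$$
For $16L\gamma\le\tau$, this and (16) give $|Y_1|\lesssim\gamma N$.

For $Y_2$, use the feasible matrix $\Gamma=x_Zx_Z^T/(2L)^2$ in (3). Its trace is at most $N$, so every $v\in[0,1]^p$ satisfies
$$\Big(\frac\tau{4L}\Big)^2\sum_{j\in Y_2}v_j\le\Psi_W(v)+\gamma N.$$
Fix $\beta=L^{c_2}\ge\beta_0(4L/\tau)^2$. Insert the last inequality into (17), for $v=w$ and for $v=\mathbf 1_B$. By the near optimality of $\pi$,
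$$\frac\mu{4\ell}|w-\mathbf 1_B|_1\le\eta+2\beta\Psi_W(\mathbf 1_B)+2\beta\gamma N+2\beta_0|Y_1|.\tag{18}$$

*The penalty at $B$.* Let $\Gamma$ be feasible in (3), and let $\xi\sim N(0,\Gamma)$. Then $\xi=\xi_B+\xi_Z$ and $\mathbb E|\xi_Z|_1\le|Z|$. A centered normal variable $\zeta$ satisfies $\min(\mathbb E\zeta^2,1)\le4\,\mathbb E\min(\zeta^2,1)$. By Proposition 2(ii),
$$\begin{aligned}\sum_{j\in B}\min\big((E\Gamma E)_{jj},1\big)&\le8\,\mathbb E\|E_{BB}\xi_B\|^2+8\,\mathbb E\sum_{j\in B}\min\big((E\xi_Z)_j^2,1\big)\\&\le8\big(\|E_{BB}\|^2+\gamma^2\big)\operatorname{tr}\Gamma+16\gamma|Z|.\end{aligned}$$
By Proposition 2(iii), $\|E_{BB}\|\lesssim\gamma$. For small $\eta$, the coefficient of $\operatorname{tr}\Gamma$ is therefore at most $\gamma$. Hence $\Psi_W(\mathbf 1_B)\le16\gamma N$.

Now (18) gives $|w-\mathbf 1_B|_1\lesssim\eta(N+1)$. For $c_1$ large enough, the next iterate satisfies
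$$|W_{\rm new}\triangle B|\le2|w-\mathbf 1_B|_1\le(N+1)/3.$$
The left side is an integer, so it is at most $N/2$. Also $W_{\rm new}\subseteq F_0$, so the argument can be repeated. ∎

**Proof of Theorem 1.** Condition (4) says that $\theta_{\min}\ge a$ after normalization. By Propositions 3–5,
$$P(\hat T_{SC}\ne T)\le7p^{-A-6}+(1+\alpha/2)P(\varphi<0)\le(1+\alpha)P(\varphi<0).$$
The last inequality uses $\alpha\ge1/p$, $p\ge3$ and $P(\varphi<0)\ge p^{-A-1}$. Since $\varphi<0$ implies $\hat T_E\ne T$, we obtain (5).

It remains to count operations. If $\ell=1$, the number of windows and patterns is polynomial in $p$. If $\ell\ge2$, then $L^\ell\le e^{2\omega}$. The degrees of $G$ are $L^{O(1)}$, so there are $pL^{O(\ell)}=p^{O(A)}$ windows and patterns. Thus $\Pi$ has an explicit description of size $p^{O(A)}$.

Approximate values and subgradients of $\Psi_W$ are obtained from the bounded semidefinite program (3). The ellipsoid method therefore solves each convex problem to accuracy $\eta$ in time polynomial in $p^A$ and $\log L$ (Grötschel et al., 1988). The remaining steps are linear algebra. ∎

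**Proof of Corollary 1.** Take $c=1/(16c_0)$. For $p\ge p_0(A)$ we have $L\le(\log p)^4$, and hence $\kappa a^2\le(\log p)/4$. If $\theta_{\min}\ge a$, apply Theorem 1.

Otherwise, choose $j\in T$ with $|\theta_j^*|<a$. Then $R_{T\setminus\{j\}}-R_T=(v+\zeta)^2$, where $\zeta$ is standard normal and $|v|\le\sqrt\kappa\,a\le\sqrt{\log p}/2$. Since $r\ge\log p$, it follows that $P(\hat T_E=T)\le2p^{-1/8}$. For large $p$, the right side of (5) is then at least one. ∎

### A.3 Proof for Section 4.2.

We give each assignment of a formula many representations and impose random hash equations on them, as in the isolation method of Valiant and Vazirani (1986). The remaining representations form a random code whose rate is just below the capacity of a Gaussian channel. A threshold decoding bound in the manner of Shannon (1957) shows that exhaustive GIC succeeds. Because the rate is so close to capacity, replacing the channel output by pure noise reduces the success probability of any selector only by a factor $\exp(\sqrt m\,\mathrm{polylog}\,m)$.

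Notation in this section is independent of Sections A.1 and A.2, and $\lambda$ is not normalized.

**The formula.** We use the quasilinear PCP theorem of Dinur (2007) in the following form. There is a constant $\epsilon_0>0$ and a polynomial-time map from 3-CNF formulas with $m_0$ clauses to 3-CNF formulas with $m_0\le m\le m_0(\log m_0)^{O(1)}$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\epsilon_0m$ clauses of the output.

Let $h\le4m$ be the total number of variables and clauses of the output formula. All estimates below are for large $h$, uniformly over formulas.

Suppose the formula is satisfiable. Let $N(k)$ count the assignments that violate exactly $k$ clauses. Choose $k_0$ maximizing $N(k)h^{-k}$, and put $N_0=N(k_0)$. Then
$$N(k)\le N_0h^{k-k_0}\ \text{ for all } k,\qquad h^{k_0}\le N_0\le2^h.\tag{19}$$
In particular $k_0<\epsilon_0m$. Put
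$$\nu=\lceil\log N_0\rceil,\qquad \Delta=\sqrt h\log h,\qquad s=\log h+\frac{\nu+2\Delta}h,$$
so that $h\le e^s\le3h$.

**The design.** The predictors are divided into $2h$ blocks.

- Each variable and each clause has a *formula block*. Its predictors are indexed by a *label* and a *tag*. The label lies in $\{0,1\}$ for a variable and in $\{0,1\}^3$ for a clause. The tag lies in $\{1,\dots,h^2\}$.
- There are $h$ *carry blocks*. The predictors of the $i$th are indexed by $(i,c)$, where $0\le c<h^3$.

There are at most $2h^4$ predictors in these blocks. Let $\mathsf P\theta$ be the vector of block sums of $\theta$. Let $\mathsf H$ have $h$ rows, with independent entries uniform on $\{0,\dots,h^3-1\}$ in the formula columns, and zeros in the carry columns. Let $\mathsf A\theta=d$ denote the following system of equations.

1. For each clause and each of its three positions, the sum of $\theta$ over the clause's predictors whose label has value one at that position equals the sum of $\theta$ over the predictors with label one of the corresponding variable.
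2. The sum of $\theta$ over all clause predictors whose label violates the clause equals $k_0$.
3. For $1\le i\le h$, $\ (\mathsf H\theta)_i-h\sum_cc\,\theta_{(i,c)}=d_i$.

The matrix $\mathsf A$ has integer entries and at most $5h$ rows. Its columns have norm at most $h^5$, and $\|\mathsf A\|\le h^7$.

A *representation* consists of an assignment violating exactly $k_0$ clauses and a tag for every formula block. There are $N_0h^{2h}$ representations. Given $\mathsf H$, each determines a zero–one vector $x$ with a single one in every block, together with the numbers $d_i$. Namely, the assignment and the tags specify $x$ on the formula blocks. Division with remainder, $(\mathsf Hx)_i=hc_i+d_i$ with $0\le d_i<h$, then specifies the carries $c_i$ and the $d_i$. We have $\mathsf Px=\mathbf 1$ and $\mathsf Ax=d$.

The *planted problem* has coefficient vector $x$, with design and response
$$\begin{pmatrix}h^{30}\mathsf P\\h^4\mathsf A\\\sqrt s\,I\end{pmatrix},\qquad y=\begin{pmatrix}h^{30}\mathbf 1+g_0\\h^4d+g_1\\z\end{pmatrix},\qquad z=\sqrt s\,x+g_2,\tag{20}$$
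where $g_0,g_1,g_2$ are independent standard normal vectors.

Let $C_0\ge65$ be a large absolute constant, and take $C=2C_0$ in Theorem 2. Let $p$ be the smallest integer with $\bar\kappa_p\ge h^{C_0}$. Then
$$\bar\kappa_p\le2h^{C_0},\qquad C_0\log h\le\log p\le2\sqrt h.$$
Complete the design to $p$ columns by adding coordinate vectors in new rows, with zero coefficients. Then normalize all columns, which does not affect GIC. We have $p\le n\le2p$.

The columns in (20) have norms between $h^{30}$ and $2h^{30}$. After normalization, therefore,
$$\lambda\ge\frac s{4h^{60}},\qquad \lambda_{\max}\le2h^4,\qquad \theta_{\min}\ge h^{30}.$$
It follows that
$$\kappa\le h^{65}\le\bar\kappa_p,\qquad \lambda\theta_{\min}^2\ge\frac s4\ge\frac{\log\bar\kappa_p}{8C_0}.\tag{21}$$
We take $c=1/(8C_0)$.

Define
$$\Lambda_1(\theta)=\tfrac12\big(\|g_1\|^2-\|h^4(d-\mathsf A\theta)+g_1\|^2\big),\qquad \Lambda_2(\theta)=\sqrt s\,z^T\theta-\tfrac s2\|\theta\|^2.$$
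Let $\mathcal E$ be the event that all entries of $g_0,g_1,g_2$ are at most $4\sqrt{\log h}$ in absolute value and that $|\Lambda_2(x)-sh|\le\Delta$. Since $\Lambda_2(x)\sim N(sh,2sh)$, we have $P(\mathcal E)\to1$.

**Lemma 3.** *If $C_0$ is large enough, then $P(\hat T_E\ne T)\to0$ in the planted problem, uniformly over representations. The probability is taken over $\mathsf H$ and the noise.*

**Proof.** GIC splits into a part for (20) and a part for the added columns. An added column is selected with probability at most $2pe^{-r/2}\to0$. It remains to study (20) on $\mathcal E$.

*Reduction to finitely many competitors.* Suppose that $J\ne T$ and $\mathrm{GIC}(J)\le\mathrm{GIC}(T)$. Then $R_J\le R_T+2hr\le h^5$. So $\theta=\hat\theta^J$ satisfies
$$\|\mathsf P\theta-\mathbf 1\|\le h^{-27},\qquad \|\mathsf A\theta-d\|\le1/h,\qquad \|\theta-x\|\le h^3.$$
In particular, $J$ meets every block, and $|J|=2h+t$ for some $t\ge0$.

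Round the entries of $\theta$ to multiples of $h^{-20}$. Then adjust one entry of $J$ in each block so that all block sums equal one. The resulting vector $\theta'$ is supported on $J$ and satisfies $\|\theta'-\theta\|\le h^{-15}$. This changes the residual sum of squares in the last two parts of (20) by $o(1)$, and
$$|\mathsf A\theta'-d|_\infty<1/2.\tag{22}$$

In model $T$, adding $h^{-30}g_0$ to the nonzero entries of $x$ fits the first part of (20) exactly. Hence $R_T\le\|g_1\|^2+\|g_2\|^2+o(1)$. Comparing the two criteria gives
$$\Lambda_1(\theta')+\Lambda_2(\theta')\ge\Lambda_2(x)+(rt-1)/2.\tag{23}$$

Call a block *single* if it contains one point of $J$, and *multiple* otherwise. Write $\theta'=x'+\vartheta$, where the zero–one vector $x'$ is the part on single blocks and $\vartheta$ is the part on multiple blocks. There are at most $t$ multiple blocks, and they contain at most $2t$ points of $J$. So these blocks and $\vartheta$ can be chosen in at most $h^{C_1t}$ ways, where $C_1$ is absolute and independent of $C_0$. Fix such a choice.

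*Case 1: $x'$ agrees with $x$ on all single formula blocks.* Given $\mathsf H$, condition (22) determines $x'$ on the single carry blocks. If $t=0$, this forces $J=T$, which was excluded.

If $t\ge1$, there is at most one candidate $\theta'$, and it does not depend on the noise. The variable $\exp(\Lambda_1(\theta')+\Lambda_2(\theta')-\Lambda_2(x))$ is a likelihood ratio and has mean one. So (23) has probability at most $e^{(1-rt)/2}$.

*Case 2: $x'$ differs from $x$ on a single formula block.* On $\mathcal E$ we have $|z|_\infty\le5\sqrt s$, so
$$\Lambda_2(\vartheta)+s|\vartheta|_1\le\sum_j\big(6s|\vartheta_j|-s\vartheta_j^2/2\big)\le36st.$$
For fixed $x'$ and $\mathsf H$, the mean of $\exp(\Lambda_1(\theta')+\Lambda_2(x'))$ over the noise is $\exp(s\,x^Tx')$. By Markov's inequality, the probability of (23) together with $\mathcal E$ is at most
$$\exp\Big(s\,x^Tx'-sh+\Delta-s|\vartheta|_1+36st+\frac{1-rt}2\Big).\tag{24}$$
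We now sum $\exp(s\,x^Tx')$ over the vectors $x'$ satisfying (22), and average over $\mathsf H$. The labels, tags and carries are treated in turn.

By the first group of equations, all single blocks assign the same value to any given variable. Their labels are thus the restrictions of one assignment. By the second equation, this assignment violates at most $k_0+\lfloor|\vartheta|_1+t+1/2\rfloor$ clauses, counting those in multiple blocks. By (19), there are at most $2N_0h^{|\vartheta|_1+2t}$ choices of labels.

Given the labels, summing over the tag of a single formula block contributes a factor of at most $h^2+e^s\le h^2(1+3/h)$.

Given the labels and tags, $x'$ uses a formula column that occurs neither in $x$ nor in $\vartheta$. Condition on all other columns of $\mathsf H$. This fixes $d$, the carries $c_i$ of $x$, and $\mathsf H\vartheta$. If the $i$th carry block is single, (22) requires
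$$(\mathsf Hx')_i-n_i=hc_i',$$
where $n_i$ is a fixed integer and $c_i'$ is the carry of $x'$. The left sides are independent and uniform modulo $h^3$. The equation therefore has a solution $c_i'$, necessarily unique, with probability at most $1/h$. It has the solution $c_i'=c_i$ with probability at most $h^{-3}$. Each single carry block thus contributes at most $h^{-1}+e^sh^{-3}\le h^{-1}(1+3/h)$, and there are at least $h-t$ such blocks.

The averaged sum is therefore at most $2e^6N_0h^{h+|\vartheta|_1+3t}$. Since $e^{sh}\ge N_0h^he^{2\Delta}$ and $h\le e^s\le3h$, the total contribution of (24) is at most
$$2e^7e^{-\Delta}h^{40t}e^{-rt/2}.$$

Adding the two cases and summing over $\vartheta$ and $t$ bounds the error probability on $\mathcal E$ by a constant times
$$e^{-\Delta}+\sum_{t\ge1}\big(h^{C_1+40}e^{-r/2}\big)^t.$$
Since $r\ge3C_0\log h$, this tends to zero when $C_0\ge C_1+40$. ∎

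**Proof of Theorem 2.** Suppose the conclusion fails for a selector $\tilde T$. Then there is $\epsilon>0$ with the following property: for all large $p$, every problem that meets the constraints of the theorem and has $P(\hat T_E\ne T)\le\epsilon$ also has $P(\tilde T=T)\ge\epsilon$.

Draw $\mathsf H$ and a representation uniformly at random. By (21), Lemma 3 and Markov's inequality, for large $h$ the planted problem satisfies
$$P(\tilde T=T,\ \mathcal E)\ge\epsilon/2.\tag{25}$$

Now consider a simulation that needs no assignment. Draw $\mathsf H$ as before, and draw the $d_i$ independently and uniformly from $\{0,\dots,h-1\}$. Form the data as in (20), with the added rows and normalized columns, but take $z$ to be standard normal. Run $\tilde T$ on these data.

Fix $\mathsf H$ and a representation, with vector $x$. With probability $h^{-h}$, the simulated $d_i$ are those of this representation. Conditionally on that event, the planted law has density $e^{\Lambda_2(x)}$ with respect to the simulated law. On $\mathcal E$, this density is at most $e^{sh+\Delta}$.

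Different representations have different supports. Summing over them and using (25), the simulation returns the support of some representation with probability at least
$$N_0h^{2h}\cdot h^{-h}\cdot e^{-sh-\Delta}\cdot\frac\epsilon2\ \ge\ \frac\epsilon2\,e^{-3\Delta-1}.$$
The variable blocks of such a support display an assignment that violates $k_0<\epsilon_0m$ clauses.

To decide satisfiability, try all pairs $(k_0,\nu)\in\{0,\dots,h\}^2$. For each pair, repeat the simulation $O(e^{3\Delta}/\epsilon)$ times. Accept if some run displays an assignment violating fewer than $\epsilon_0m$ clauses. An unsatisfiable input is never accepted, and a satisfiable input is accepted with probability at least $2/3$.

The selector reads only polynomially many digits of its input. These can be sampled in polynomial time to total variation error $e^{-h}$, which does not affect the estimate. The total running time is
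$$e^{O(\Delta)}p^{O(1)}=\exp\big(O(\sqrt h\log h)\big)=\exp\big(\sqrt{m_0}\,(\log m_0)^{O(1)}\big).$$
This contradicts (H). ∎
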